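\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\sL}{\mathsf L}

\title{The Cost of Partial Hedging in Incomplete Markets:\\ A Sharp Neyman--Pearson Theorem for Many Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hedging a claim with less than its superhedging price leads to a Neyman--Pearson problem whose null hypothesis consists of all martingale measures. In incomplete markets its solution is in general known only implicitly. We solve it, up to a constant factor in the initial capital, for markets with $n$ independent and identically distributed periods and claims that compound over these periods. The result is uniform over shortfall probabilities ranging from exponentially small to exponentially close to one. Both the hedge and the least favorable martingale measure are explicit feedback rules.

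The capital is an exponential term times $n^{-\mu}$. In complete markets $\mu=1/2$, as in Strassen's theorem. In incomplete markets $\mu$ can be any number in $[0,1/2]$, and at a fixed confidence level $2\mu$ is the hedgeable fraction of a one-period variance. We deduce sharp asymptotics of the minimal shortfall risk for every finite law-invariant convex risk measure on $L^1$, and the third-order expansion for optimal tests of a martingale hypothesis.
\end{abstract}

\section{Introduction}

An investor who holds less than the superhedging price of a claim has to accept a shortfall in some scenarios. \citet{FL99,FL00} showed that choosing these scenarios is a problem of testing hypotheses. \citet{Nak04} and \citet{Rud07} carried this reduction over to coherent and to convex risk measures. In a complete market the Neyman--Pearson lemma provides the test. In an incomplete market the null hypothesis is the set of all martingale measures, and duality describes the test through a least favorable element of this set or of a closure of it; see also \citet{CK01} and \citet{LSY13}. Duality does not tell us what this element is, how to trade, or how much of the required capital is due to incompleteness.

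We answer these questions, up to a constant factor in the capital, when the market consists of $n$ independent and identically distributed periods. The market need not be close to a complete one. In the simplest case our result says that the capital $x_n(\alpha)$ needed to cover the claim with probability $1-\alpha$ satisfies
\begin{equation}\label{intro}
-\log x_n(\alpha)=nD+\sigma\sqrt n\,\Phi^{-1}(\alpha)+\frac{\chi}{2}\log n+O(1).
\end{equation}
Here $\Phi$ is the standard normal distribution function, and $D$ and $\sigma^2$ are the mean and variance of the logarithmic return of the growth optimal portfolio relative to the claim. The number $\chi\in[0,1]$ is the fraction of this variance that can be hedged. Theorem~\ref{main} contains \eqref{intro} and remains valid when $\alpha$ or $1-\alpha$ is exponentially small.

For a simple null hypothesis, \eqref{intro} holds with $\chi=1$ by \citet{Str62}, and the large deviation counterpart is due to \citet{CL71}. For a fixed portfolio the Berry--Esseen theorem and \citet{BR60} give the corresponding statements with $\chi=0$. These two cases bound the capital from below and from above, and they differ by a factor of order $\sqrt n$. We show that in general neither bound has the right order.

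For optimized portfolios the earlier results known to us concern exponential rates. \citet{Stu03}, \citet{Pha03} and \citet{HNS10} relate these rates to power utility. In statistics, \citet{BHLP20} found the error exponents for hypotheses that may adapt to past observations, and \citet{For26} studies the exponents of test supermartingales. To our knowledge, the polynomial factor has not been determined in either setting.

The logarithm in \eqref{intro} has the following origin. With $m$ periods left, a change of the portfolio of size $m^{-1/2}$ alters the variance of the return at first order and its mean only at second order. An investor who raises the variance when behind and lowers it when ahead gains an amount of order $1/m$ in logarithmic wealth. The martingale measure plays the same game against her with the unhedgeable part of the variance. The exponents gained by the two sides add up to exactly $1/2$, and this closes the gap.

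Several ingredients have precedents. Re-aiming an exponential tilt at the target after every step is used for importance sampling by \citet{DW04} and for betting by \citet{VO25}. \citet{WSA20} control a variance by feedback to improve second-order coding rates. Our comparison function is modelled on the $r^*$ approximation of \citet{BN86}.

Section~\ref{s2} sets up the market and the hedging problems. Section~\ref{s3} treats a single period and defines the exponent $\mu$. In Section~\ref{s4} we prove an estimate for controlled random walks, apply it to the primal and to the dual problem, and obtain the main theorem. Section~\ref{s5} turns to convex risk measures and examples.

\section{Formulation of the Problem}\label{s2}

Let $\xi,\xi_1,\xi_2,\dots$ be independent and identically distributed random elements on an atomless probability space $(\Omega,\mathcal F,P)$, and let $\mathcal F_k=\sigma(\xi_1,\dots,\xi_k)$. All prices are discounted. The market is described by a set $\cC$ of nonnegative functions of $\xi$, the gross returns attainable in one period. An admissible strategy with capital $x$ has the value process
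\[
V_0=x,\qquad V_k=V_{k-1}\,g_k(\xi_1,\dots,\xi_k),
\]
where $g_k$ is measurable and $g_k(\xi_1,\dots,\xi_{k-1},\cdot)\in\cC$. The main example is the \emph{frictionless market} with a return vector $R=R(\xi)\in\R^d$, where $\cC$ consists of all a.s.\ nonnegative variables $1+\pi\cdot R$, $\pi\in\R^d$. Other choices of $\cC$ describe portfolio constraints, or continuous trading within each period.

The claim is
\[
H=h(\xi_1)\cdots h(\xi_n),\qquad h>0.
\]
It may be a guaranteed amount, or an index that cannot be traded. For $\alpha\in(0,1)$ we put
\begin{align*}
x_n(\alpha)&=\inf\{V_0:\ V\text{ admissible},\ P(V_n<H)\le\alpha\},\\
\underline x_n(\alpha)&=\inf\{V_0:\ V\text{ admissible},\ E[(1-V_n/H)^+]\le\alpha\}.
\end{align*}
The first is the quantile hedging price. The second belongs to the randomized test $\varphi=\min(1,V_n/H)$, and $\underline x_n\le x_n$. Given a convex risk measure $\rho$, the convex hedging problem of \citet{Rud07} is
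\begin{equation}\label{risk}
\mathcal R_n(x)=\inf\{\rho(-(H-V_n)^+):\ V\text{ admissible},\ V_0=x\}.
\end{equation}

We assume that the one-period problems with power utility have a smooth family of solutions. The parameter $t$ corresponds to the relative risk aversion $1-t$. Smooth means infinitely differentiable.

\begin{assumption}\label{A}
There are an open interval $\cI$ with $0\in\cI\subseteq(-\infty,1)$ and strictly positive $G_t\in\cC$, $t\in\cI$, jointly measurable in $(t,\xi)$, with the following properties.
\begin{itemize}
\item[(i)] None of the variables $X_t=\log(G_t/h)$ is a.s.\ constant, and $\sL(u,t)=\log E[e^{uX_t}]$ is finite and smooth on $\R\times\cI$.
\item[(ii)] With $\Lambda(t)=\sL(t,t)$ and $Y_t=G_t^{t-1}h^{-t}e^{-\Lambda(t)}$, we have $E[Y_tG]\le1$ for all $G\in\cC$.
\end{itemize}
\end{assumption}

Note that $E[Y_tG_t]=1$, so (ii) is the first-order condition for $G_t$. By Lemma~\ref{fric} below, the assumption holds with $\cI=(-\infty,1)$ in every arbitrage-free frictionless market with finitely many outcomes per period, unless $h$ is a multiple of the growth optimal return. We write $a\asymp b$ if $a/b$ is bounded above and below by positive constants.

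\section{Decomposition into One-Period Problems}\label{s3}

The investor and the martingale measure will each steer a random walk. The following notion covers both walks. Subscripts of $\sL$ denote partial derivatives.

\begin{definition}\label{reg}
Let $\cI\ni0$ be an open interval and let $(X_t)_{t\in\cI}$ be a jointly measurable family of nonconstant functions of $\xi$. Suppose that $\sL(u,t)=\log E[e^{uX_t}]$ is finite and smooth on $\R\times\cI$, and put $\Lambda(t)=\sL(t,t)$. The family is \emph{stationary} if $\sL_2(t,t)=0$ for all $t$. It is \emph{regular} if in addition $\Lambda''>0$.
\end{definition}

Let $P_t$ be the measure with density $e^{tX_t-\Lambda(t)}$, let $E_t$ be its expectation, and let $\sigma^2(t)>0$ be the variance of $X_t$ under $P_t$. For a stationary family, differentiation along the diagonal gives $\Lambda'=\sL_1$, $\Lambda''=\sL_{11}+\sL_{12}$ and $\sL_{12}+\sL_{22}=0$. Hence
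\begin{equation}\label{stat}
\Lambda'(t)=E_t[X_t],\qquad \Lambda''(t)-\sigma^2(t)=-\sL_{22}(t,t).
\end{equation}
Since $\sL(0,\cdot)=0$, we have $\Lambda''(0)=\sigma^2(0)$. For a regular family we define
\begin{equation}\label{defs}
I(t)=t\Lambda'(t)-\Lambda(t),\qquad r(t)=\operatorname{sgn}(t)\sqrt{2I(t)},\qquad
\mu(t)=\frac1{2t}\Big(1-\frac{\sigma^2(t)}{\Lambda''(t)}\Big).
\end{equation}
The function $\mu$ extends smoothly to $t=0$. From $I(t)=t^2\int_0^1u\Lambda''(tu)\,du$ we see that $r$ is smooth. Moreover $rr'=t\Lambda''$, $r'(0)=\sigma(0)$ and $r'>0$.

We return to the market. The map $t\mapsto s=t/(t-1)$ is a decreasing involution of $(-\infty,1)$ that fixes $0$. We define the dual family by
\[
X^*_s=\log(Y_th)=(t-1)X_t-\Lambda(t),
\]
and we mark all quantities belonging to it with a star.

\begin{lemma}\label{dual}
Under Assumption~\ref{A} the families $(X_t)$ and $(X^*_s)$ are regular, and
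\[
{\Lambda^*}'(s)=I(t)-\Lambda'(t),\qquad r^*(s)=-r(t),\qquad \mu^*(s)=\tfrac12-\mu(t).
\]
Moreover, $0\le\mu\le1/2$.
\end{lemma}

\begin{proof}
We have $dP_t/dP=Y_tG_t$. For $t'\in\cI$, therefore,
\[
e^{\sL(t,t')-\Lambda(t)}=E_t[(G_{t'}/G_t)^t],\qquad E_t[G_{t'}/G_t]=E[Y_tG_{t'}]\le1.
\]
By Jensen's inequality the first expression is at most $1$ if $0<t<1$, and at least $1$ if $t<0$. So $t'\mapsto t\,\sL(t,t')$ is maximal at $t'=t$. It follows that $(X_t)$ is stationary and, by \eqref{stat}, that $t(\Lambda''-\sigma^2)\ge0$.

The function $\sL^*(u,s)=\sL(u(t-1),t)-u\Lambda(t)$ is finite and smooth. Since $s(t-1)=t$, we get $P_s^*=P_t$ and $\Lambda^*(s)=(1-s)\Lambda(t)=\Lambda(t)/(1-t)$. For $s'=t'/(t'-1)$,
\[
e^{\sL^*(s,s')-\Lambda^*(s)}=E_t[(Y_{t'}/Y_t)^s],\qquad E_t[Y_{t'}/Y_t]=E[Y_{t'}G_t]\le1.
\]
The same argument shows that $(X_s^*)$ is stationary and that $s({\Lambda^*}''-\sigma^{*2})\ge0$.

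Using $dt/ds=-(1-t)^2$, we find
\[
{\Lambda^*}'=(t-1)\Lambda'-\Lambda,\qquad {\Lambda^*}''=(1-t)^3\Lambda'',\qquad \sigma^{*2}=(1-t)^2\sigma^2,\qquad I^*=I.
\]
If $t\ge0$, then $\Lambda''\ge\sigma^2>0$. If $t<0$, then $s>0$ and ${\Lambda^*}''\ge\sigma^{*2}>0$. Thus both families are regular, and $\mu,\mu^*\ge0$. As $s$ and $t$ have opposite signs, $r^*=-r$. Finally,
\[
1-2s\mu^*=\frac{\sigma^{*2}}{{\Lambda^*}''}=\frac{1-2t\mu}{1-t}=1-s(1-2\mu).
\]
This gives $\mu^*=\frac12-\mu$, at $t=0$ by continuity.
\end{proof}

In the frictionless market the exponent can be read off from a linear regression. We may assume that the components of $R$ are linearly independent.

\begin{lemma}\label{fric}
Consider the frictionless market with $R$ and $\log h$ bounded. Let $\cI$ be an open interval with $0\in\cI\subseteq(-\infty,1)$. Suppose that for each $t\in\cI$ there is a return $G_t=1+\pi_t\cdot R$, bounded away from zero, with
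\begin{equation}\label{foc}
E[G_t^{t-1}h^{-t}R]=0,
\end{equation}
and that $h$ is not a multiple of $G_0$. Then Assumption~\ref{A} holds, each $Y_t$ is the density of a one-period martingale measure, and
\begin{equation}\label{mu}
\mu(t)=\frac12\cdot\frac{\chi(t)}{\chi(t)+(1-t)(1-\chi(t))}.
\end{equation}
Here $\chi(t)\sigma^2(t)$ is the squared norm of the orthogonal projection of $X_t$ onto the space $\mathcal H_t=\{\pi\cdot R/G_t:\pi\in\R^d\}$ in $L^2(P_t)$.

If $\xi$ takes finitely many values and there is no arbitrage, then \eqref{foc} has such a solution for every $t<1$.
\end{lemma}

\begin{proof}
Equation \eqref{foc} is the first-order condition for maximizing the strictly concave function $\pi\mapsto E[h^{-t}((1+\pi\cdot R)^t-1)/t]$, read as $E[\log(1+\pi\cdot R)]$ for $t=0$. Hence $\pi_t$ is unique. The Hessian is negative definite, so $\pi_t$ is smooth by the implicit function theorem. In the finite case the admissible portfolios form a compact set and marginal utility is infinite at zero. The maximum is then attained in the interior, which proves the last assertion.

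By \eqref{foc}, $E[Y_tR]=0$, and so $E[Y_tG]=E[Y_t]=E[Y_tG_t]=1$ for all $G\in\cC$. If $G_t/h$ were constant, \eqref{foc} would read $E[R/G_t]=0$. Then $G_t=G_0$ would be a multiple of $h$, which is excluded.

The elements of $\mathcal H_t$ have mean zero under $P_t$, and $\dot X_t=\partial_tX_t$ belongs to $\mathcal H_t$. Differentiating $E[e^{tX_t}R/G_t]=0$ yields
\[
E_t[(X_t-(1-t)\dot X_t)R/G_t]=0.
\]
Thus $(1-t)\dot X_t$ is the projection of $X_t$ onto $\mathcal H_t$. Differentiating $\Lambda'=E_t[X_t]$ now gives
\[
\Lambda''=\sigma^2+tE_t[X_t\dot X_t]=\sigma^2\Big(1+\frac{t\chi}{1-t}\Big),
\]
and \eqref{mu} follows from \eqref{defs}.
\end{proof}

\begin{remark}
We have $\mu(t)=1/2$ if and only if $X_t-\Lambda'(t)\in\mathcal H_t$, that is, if and only if the one-period claim $G_t\log(G_t/h)$ is replicable. This always holds in a complete market.
\end{remark}

\section{The Multi-Period Optimization Problem}\label{s4}

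\subsection{The Plan of the Solution}

From now on Assumption~\ref{A} is in force, and we write
\[
\alpha_n(t)=\Phi(\sqrt n\,r(t)),\qquad b_n(t)=n^{-\mu(t)}e^{-n\Lambda'(t)}.
\]
We shall prove that the shortfall level $\alpha_n(t)$ requires a capital of order $b_n(t)$. There are three steps.
\begin{itemize}
\item[(i)] For any regular family, a feedback rule moves the quantiles of the associated random walk up by $\mu\log n$ (Proposition~\ref{walk}).
\item[(ii)] For the family $(X_t)$ this rule is a hedging strategy. For $(X^*_s)$ it is a dual variable, with gain $(\frac12-\mu)\log n$ (Proposition~\ref{pd}).
\item[(iii)] The two resulting bounds on the capital agree up to a constant factor (Theorem~\ref{main}).
\end{itemize}
Only weak duality is needed. In particular we do not rely on the existence of a dual solution.

\subsection{A Controlled Random Walk}

\begin{proposition}\label{walk}
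Let $(X_t)_{t\in\cI}$ be a regular family and let $K\subset\cI$ be compact. There is a constant $C$ such that, for all sufficiently large $n$ and all $t\in K$, some predictable $\cI$-valued sequence $t_1,\dots,t_n$ satisfies
\[
P\Big(\sum_{k=1}^nX_{t_k}(\xi_k)\ge n\Lambda'(t)+\mu(t)\log n-C\Big)\ge\Phi(-\sqrt n\,r(t)).
\]
\end{proposition}

\begin{proof}
We use $v=\Lambda'(t)$ as the parameter, and regard $t$, $I$, $\sigma$ and $\mu$ as functions of $v$. Put $q(v)=r(t)$. Primes on $q$, and on the function $e_m$ below, denote derivatives in $v$. Then $q'>0$ and
\begin{equation}\label{q}
q^2=2I,\qquad qq'=t,\qquad qq''+(q')^2=1/\Lambda''(t).
\end{equation}

\emph{Step 1: the comparison function.} Choose compact intervals $J_0\subset J\subset J_1$ in $\Lambda'(\cI)$, each in the interior of the next, with $\Lambda'(K\cup\{0\})$ in the interior of $J_0$. Outside $J_0$, $t$ is bounded away from zero. So there is a smooth function $\nu\le\mu$ on $J_1$ with
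\[
\nu=\mu\ \text{ on }J_0,\qquad |t|\,\nu\le-1\ \text{ on }J_1\setminus J.
\]
For $v=y/m\in J_1$ define
\[
e_m(v)=-q'(v)\nu(v)\log m-m^{-1/2},\qquad z_m(y)=\sqrt m\,q(v)+\frac{e_m(v)}{\sqrt m}.
\]
All estimates below are uniform in $v\in J_1$. By \eqref{q}, $z_m^2/2=mI-t\nu\log m+O(1)$, so the normal density satisfies
\begin{equation}\label{dens}
\Phi'(z_m(y))\asymp m^{t\nu}e^{-mI}.
\end{equation}
If $t\ge0$, then $z_m\ge-1$ for large $m$, and hence
\begin{equation}\label{mills}
\Phi(-z_m(y))=O\big(\Phi'(z_m(y))\big).
\end{equation}

\emph{Step 2: the control.} Fix a large integer $m_0$. A state is a pair $(m,y)$ with $m\ge m_0$ and $v=y/m\in J_1$. Here $m$ is the number of periods left and $y$ is the distance still to be covered. The rule is as follows.
\begin{itemize}
\item If $m=m_0$ or $v\notin J$, use $t(v)$ in all remaining periods.
\item Otherwise use $t(v)$ for one period. Let $X$ be the resulting increment, and put $\Delta=v-X$. If $|\Delta|>\log m$, keep $t(v)$ in all remaining periods. If $|\Delta|\le\log m$, continue from $(m-1,y-X)$.
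\end{itemize}
The last pair is again a state when $m_0$ is large, because
\begin{equation}\label{next}
\frac{y-X}{m-1}=v+\frac{\Delta}{m-1}.
\end{equation}
Let $F_m(y)$ be the probability that the $m$ increments add up to at least $y-C$. We show by induction on $m$ that, if first $m_0$ and then $C$ are chosen large enough,
\begin{equation}\label{claim}
F_m(y)\ge\Phi(-z_m(y))\qquad\text{for all states }(m,y).
\end{equation}

\emph{Step 3: states in which the control is frozen.} Let $S_m$ be a sum of $m$ independent copies of $X_t$, where $t=t(v)$.

Suppose that $v\notin J$ and $t>0$. Under the product of the measures $P_t$, the sum $S_m$ has mean $y$. By the Berry--Esseen theorem there is a constant $C_1$ such that $|S_m-y|\le C_1$ has probability at least $m^{-1/2}$ under this measure, for all large $m$. Undoing the tilt, we obtain for $C\ge C_1$
\[
F_m(y)\ge e^{-tC_1}m^{-1/2}e^{-mI}.
\]
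Since $t\nu\le-1$, \eqref{dens} and \eqref{mills} give $\Phi(-z_m)=O(m^{-1}e^{-mI})$. So \eqref{claim} holds if $m_0$ is large.

Suppose that $v\notin J$ and $t<0$. Chernoff's bound gives $1-F_m(y)\le e^{-mI}$. On the other hand $t\nu\ge1$ and $|z_m|=O(\sqrt m)$. So, with positive constants $c$ and $c'$,
\[
\Phi(z_m)\ge c\,m^{-1/2}\Phi'(z_m)\ge c'm^{1/2}e^{-mI},
\]
and again \eqref{claim} holds if $m_0$ is large.

Suppose that $m=m_0$. Then $\Phi(-z_{m_0})$ is bounded away from $1$, and $S_{m_0}-y$ has a bounded second moment. By Chebyshev's inequality, \eqref{claim} holds if $C$ is large.

In the remaining two steps of the induction, $m>m_0$ and $v\in J$. We write $z=z_m(y)$ and $B=\{|\Delta|>\log m\}$.

\emph{Step 4: large increments.} Since $\sL$ is finite and continuous, $|\Delta|$ has uniformly bounded exponential moments of every order under both $P$ and $P_t$. Hence
\begin{equation}\label{tail}
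P(B)+P_t(B)=O(m^{-k})\qquad\text{for every }k.
\end{equation}
On $B$, let $F$ be the conditional probability of reaching the target, given $X$. If $t\ge0$, then $\Phi(-z)-F\le\Phi(-z)=O(\Phi'(z))$. If $t<0$, Chernoff's bound gives
\[
\Phi(-z)-F\le1-F\le e^{(m-1)\Lambda(t)-t(y-X)}=e^{-mI}e^{tX-\Lambda(t)}.
\]
In both cases \eqref{dens} and \eqref{tail} imply
\begin{equation}\label{large}
E[(\Phi(-z)-F)1_B]\le O(m^{-3})\,\Phi'(z).
\end{equation}

\emph{Step 5: small increments.} Let $\varepsilon_m$ denote any quantity bounded by a constant times $m^{-2}$ times a fixed power of $\log m$. All functions are evaluated at $v$, and $e=e_m(v)$. We have
\[
e_{m-1}-e_m=\frac{d}{m}+\varepsilon_m,\qquad\text{where } d=q'\nu-\tfrac12m^{-1/2}.
\]
On $B^c$ put $\eta=\sqrt m\,(z_{m-1}(y-X)-z)$. We apply Taylor's formula at $v$ to the point \eqref{next}, and use
\[
\sqrt{m(m-1)}=m-\frac12-\frac1{8m}+\varepsilon_m,\qquad \sqrt{\frac m{m-1}}=1+\frac1{2m}+\varepsilon_m.
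\]
This gives $\eta=\eta_0+\eta_1/m+\varepsilon_m$, with
\[
\eta_0=q'\Delta-\frac q2,\qquad
\eta_1=-\frac q8+\frac{q'\Delta}2+\frac{q''\Delta^2}2+\frac e2+e'\Delta+d.
\]
By \eqref{q} we have $-q\eta_0=tX-\Lambda(t)$, so $e^{-q\eta_0}$ is the density of $P_t$. Since $z/\sqrt m=q+e/m$,
\[
\Phi(-z)-\Phi(-z_{m-1}(y-X))=\frac{\Phi'(z)}{\sqrt m}\int_0^\eta\exp\Big(-qu-\frac{eu}m-\frac{u^2}{2m}\Big)du.
\]
On $B^c$ the integral equals
\[
\int_0^{\eta_0}e^{-qu}du+\frac1m\Big(e^{-q\eta_0}\eta_1-\int_0^{\eta_0}\Big(eu+\frac{u^2}2\Big)e^{-qu}du\Big)+\varepsilon_m(1+e^{-q\eta_0}).
\]
We take the expectation over $B^c$. By \eqref{tail} and the Cauchy--Schwarz inequality, the indicator of $B^c$ can be dropped from the explicit terms at the cost of $\varepsilon_m$. With $N_k=E\int_0^{\eta_0}u^ke^{-qu}du$, the result is
\begin{equation}\label{exp}
N_0+\frac1m\Big(E_t[\eta_1]-eN_1-\frac12N_2\Big)+\varepsilon_m.
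\end{equation}
Now $E_t[\Delta]=0$ and $E_t[\Delta^2]=\sigma^2$. For $q\ne0$ we have $N_0=(1-E[e^{-q\eta_0}])/q=0$. Integration by parts gives $qN_k=kN_{k-1}-E_t[\eta_0^k]$ for $k\ge1$. Therefore
\[
N_1=\frac12,\qquad N_2=\frac{1-(q')^2\sigma^2}{q}-\frac q4=2q'\mu+q''\sigma^2-\frac q4.
\]
The last equality uses \eqref{q} and $1-\sigma^2/\Lambda''=2t\mu$. These values also hold at $q=0$, because $N_k=\int_0^1u^kE[\eta_0^{k+1}e^{-uq\eta_0}]\,du$ is continuous in $v$. Finally,
\[
E_t[\eta_1]=-\frac q8+\frac{q''\sigma^2}2+\frac e2+d.
\]
So the bracket in \eqref{exp} equals
\[
d-q'\mu=q'(\nu-\mu)-\tfrac12m^{-1/2}\le-\tfrac12m^{-1/2}.
\]
For large $m_0$ we conclude that
\begin{equation}\label{small}
E\big[\big(\Phi(-z)-\Phi(-z_{m-1}(y-X))\big)1_{B^c}\big]\le-\frac{\Phi'(z)}{4m^2}.
\end{equation}
By the induction hypothesis, $\Phi(-z)-F_m(y)$ is at most the sum of the left-hand sides of \eqref{large} and \eqref{small}. This sum is negative for large $m_0$, whatever the value of $C\ge0$. This proves \eqref{claim}.

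\emph{Step 6: the initial state.} Let $t\in K$ and $y=n\Lambda'(t)+\mu(t)\log n$. For large $n$ we have $y/n\in J_0$, where $\nu=\mu$. The terms of order $n^{-1}\log n$ in $z_n(y)/\sqrt n$ cancel, and
\[
z_n(y)/\sqrt n=r(t)-n^{-3/2}+\varepsilon_n\le r(t).
\]
The proposition now follows from \eqref{claim}.
\end{proof}

\subsection{The Primal and the Dual Problem}

For a predictable $\cI$-valued sequence $(t_k)$ let $Y=Y_{t_1}(\xi_1)\cdots Y_{t_n}(\xi_n)$. Conditioning period by period and using Assumption~\ref{A}(ii), we get
\begin{equation}\label{defl}
E[YV_n]\le V_0\qquad\text{for every admissible }V.
\end{equation}
In the setting of Lemma~\ref{fric}, $Y$ is the density of an equivalent martingale measure.

\begin{proposition}\label{pd}
Let $K\subset\cI$ be compact. There is a constant $C$ such that the following holds for all sufficiently large $n$ and all $t\in K$.
\begin{itemize}
\item[(a)] Some admissible strategy with capital $Cb_n(t)$ satisfies $P(V_n<H)\le\alpha_n(t)$.
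\item[(b)] There are a product $Y$ as above and an event $A$ with $P(A)\ge\alpha_n(t)$ such that every random variable $W\ge0$ with $E[YW]\le x$ satisfies
\[
E\Big[1_A\frac WH\Big]\le C\,\frac{x}{b_n(t)}\,\frac{e^{-nI(t)}}{\sqrt n}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
For (a), apply Proposition~\ref{walk} to $(X_t)$ and choose the return $G_{t_k}$ in period $k$. Then $\log(V_n/H)=\log V_0+\sum_kX_{t_k}(\xi_k)$, and the assertion follows.

For (b), apply Proposition~\ref{walk} to $(X^*_s)$ at $s=t/(t-1)$. The controlled sum equals $\log(YH)$ for a product $Y$ as above. By Lemma~\ref{dual} there is a constant $C$ such that the event
\[
A=\Big\{\log(YH)\ge nI(t)-n\Lambda'(t)+\big(\tfrac12-\mu(t)\big)\log n-\log C\Big\}
\]
has probability at least $\Phi(-\sqrt n\,r^*(s))=\alpha_n(t)$. On $A$ we have $1/H\le CYe^{-nI(t)}/(\sqrt n\,b_n(t))$. Multiply by $W$ and take expectations.
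\end{proof}

\subsection{The Approximate Saddle Point}

The two halves of Proposition~\ref{pd} fit together and give our main result.

\begin{theorem}\label{main}
Let Assumption~\ref{A} hold and let $K\subset\cI$ be compact. There is a constant $C$ such that, for all sufficiently large $n$, all $t\in K$ and $\alpha=\Phi(\sqrt n\,r(t))$,
\[
C^{-1}\,n^{-\mu(t)}e^{-n\Lambda'(t)}\le\underline x_n(\alpha)\le x_n(\alpha)\le C\,n^{-\mu(t)}e^{-n\Lambda'(t)}.
\]
The exponent $\mu(t)\in[0,1/2]$ is given by \eqref{defs}, and in the setting of Lemma~\ref{fric} by \eqref{mu}. The upper bound is achieved by the feedback strategy of Proposition~\ref{pd}(a). The lower bound already follows from the single budget constraint $E[YV_n]\le V_0$ for a feedback product $Y$ as in Proposition~\ref{pd}(b).
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{pd}(a). For the lower bound we apply Proposition~\ref{pd}(b), with a slightly larger compact set, at $t'=t+1/n$. Uniformly in $t\in K$ we have $b_n(t')\asymp b_n(t)$, $e^{-nI(t')}\asymp e^{-nI(t)}$ and
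\[
\alpha_n(t')-\alpha_n(t)=\int_t^{t'}\sqrt n\,r'(u)\,\frac{e^{-nI(u)}}{\sqrt{2\pi}}\,du\asymp\frac{e^{-nI(t)}}{\sqrt n}.
\]
Hence there is $c>0$ such that every $W\ge0$ with $E[YW]\le c\,b_n(t)$ satisfies
\[
E[(1-W/H)^+]\ge P(A)-E[1_AW/H]>\alpha_n(t).
\]
By \eqref{defl} this applies to $W=V_n$ whenever $V_0\le c\,b_n(t)$.
\end{proof}

\begin{corollary}\label{third}
Let $D=\Lambda'(0)=E[X_0]$ and $\sigma=\sigma(0)$. Uniformly for $\alpha$ in compact subsets of $(0,1)$,
\[
-\log x_n(\alpha)=nD+\sigma\sqrt n\,\Phi^{-1}(\alpha)+\mu(0)\log n+O(1),
\]
and the same holds for $\underline x_n(\alpha)$. In the setting of Lemma~\ref{fric}, $\mu(0)=\chi(0)/2$.
\end{corollary}

\begin{proof}
The equation $\alpha_n(t)=\alpha$ has the solution $t=\Phi^{-1}(\alpha)/(\sigma\sqrt n)+O(1/n)$. Expand $\Lambda'$ and $\mu$ at zero, and use $\Lambda''(0)=\sigma^2$.
\end{proof}

\begin{remark}[Testing a martingale hypothesis]
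Take $h=1$ in the setting of Lemma~\ref{fric}. Let the null hypothesis consist of all measures $Q\ll P$ with $E^Q[R(\xi_k)\mid\mathcal F_{k-1}]=0$ for $k\le n$. Then the smallest size of a randomized test with power $1-\alpha$ against $P$ obeys Theorem~\ref{main} and Corollary~\ref{third}. Indeed, the test $1_{\{V_n\ge1\}}$ has size at most $V_0$ by Markov's inequality. Conversely, a test $\varphi$ of size $x$ satisfies $E[Y\varphi]\le x$, which is all that the lower bound uses.
\end{remark}

\begin{remark}[Feedback is needed on both sides]
Fix $t$. If $\cC$ is replaced by the single return $G_t$, the primal family becomes constant and $\mu=0$. If $\cC$ is replaced by all $G\ge0$ with $E[Y_tG]\le1$, the dual family becomes constant and $\mu=1/2$. In both cases $\Lambda'(t)$ and $r(t)$ stay the same. Theorem~\ref{main} thus contains the two classical cases of the introduction. It also shows that the constant portfolio $G_t$ needs too much capital by a factor of order $n^{\mu(t)}$. Pricing under the product measure with factors $Y_t$ gives too little by a factor of order $n^{1/2-\mu(t)}$.
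\end{remark}

\section{Convex Risk Measures and Examples}\label{s5}

Let $\rho:L^1\to\R$ be a law-invariant convex risk measure with $\rho(0)=0$. Put $f(\alpha)=\rho(-1_A)$, where $P(A)=\alpha$. For example, $f(\alpha)=\min(1,\alpha/\lambda)$ for average value at risk at level $\lambda$. We now estimate the minimal risk \eqref{risk}.

\begin{theorem}\label{convex}
\begin{itemize}
\item[(a)] Let $h=1$ and let Assumption~\ref{A} hold. Write the capital as
\[
x=\exp\big(-nD-\sigma\sqrt n\,z-\mu(0)\log n\big).
\]
Then $\mathcal R_n(x)=f(\Phi(z))+O(n^{-1/2})$, uniformly for bounded $z$. For general $h$ the same holds for the minimal risk of the relative shortfall $(1-V_n/H)^+$.
\item[(b)] Let $E[h]=1$. Suppose that Assumption~\ref{A} holds for the law of $\xi$ reweighted by $h$, and compute $\Lambda$, $I$ and $\mu$ under that law. Then for every negative $t\in\cI$,
\[
\mathcal R_n\big(e^{-n\Lambda'(t)}\big)\asymp n^{-1/2+t\mu(t)}\,e^{-nI(t)}\qquad(n\to\infty).
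\]
\end{itemize}
\end{theorem}

\begin{proof}
A finite, monotone, convex function on $L^1$ is continuous \citep[Proposition~3.1]{RS06}. Choose $\delta>0$ such that $\rho\le1$ on the closed ball of radius $\delta$. Let $0\le L\le1$, $U\ge0$ and $\lambda=E[U]/\delta\in(0,1]$. Convexity, monotonicity and the translation property give
\begin{equation}\label{lip}
\rho(-L-U)\le(1-\lambda)\rho(-L)+\lambda\rho(-1-U/\lambda)\le\rho(-L)+2E[U]/\delta.
\end{equation}
In particular, the nondecreasing function $f$ is Lipschitz. We also have $\rho(-U)\ge E[U]$. To see this, note that averages of independent copies of $U$ have no larger risk than $U$ and converge to $E[U]$ in $L^1$. Finally, for $|u|=O(\log n)$ and $t$ in a compact set,
\begin{equation}\label{shift}
\log b_n(t+u/n)=\log b_n(t)-\Lambda''(t)u+o(1).
\end{equation}

(a) Put $t=z/(\sigma\sqrt n)$. Then $b_n(t)\asymp x$, and $\alpha_n(t+M/n)=\Phi(z)+O(n^{-1/2})$ for each fixed $M$. Let $M$ be large. By \eqref{shift} and Proposition~\ref{pd}(a), some strategy with capital $x$ has $P(V_n<H)\le\alpha_n(t+M/n)$. Since $(1-V_n/H)^+\le1_{\{V_n<H\}}$, this proves the upper bound.

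Conversely, let $A$ be the event of Proposition~\ref{pd}(b) at $t$, and let $V$ be any admissible strategy with capital $x$. Then $1_A\le L+U$ with $L=(1-V_n/H)^+$ and $U=1_AV_n/H$, and $E[U]=O(n^{-1/2})$. By \eqref{lip}, $f(\alpha_n(t))\le\rho(-L)+O(n^{-1/2})$.

(b) We have $E[(H-V_n)^+]=\widehat E[(1-V_n/H)^+]$, where $\widehat E$ is the expectation under the reweighted product law. Put
\[
t_\pm=t+\frac1n\Big(-\frac{\mu(t)\log n}{\Lambda''(t)}\pm M\Big).
\]
By \eqref{shift}, $b_n(t_\pm)=\exp(-n\Lambda'(t)\mp M\Lambda''(t)+o(1))$. For large $M$, Theorem~\ref{main} therefore places the minimal expected shortfall between $\alpha_n(t_-)$ and $\alpha_n(t_+)$. Since $t<0$ and $I'=t\Lambda''$,
\[
\alpha_n(t_\pm)\asymp n^{-1/2}e^{-nI(t_\pm)}\asymp n^{-1/2+t\mu(t)}e^{-nI(t)}.
\]
This tends to zero. It remains to use $\rho(-U)\ge E[U]$ and \eqref{lip} with $L=0$.
\end{proof}

\begin{example}[Trinomial market]
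Let $h=1$, and let $R$ take the values $-a$, $0$, $a$ with probabilities $0.05$, $0.5$, $0.45$. Then $G_0$ takes the values $0.2$, $1$, $1.8$. Given $R\ne0$, the variable $\log G_0$ has mean $m=0.9\log1.8+0.1\log0.2$ and variance $w=0.09(\log9)^2$. Its projection onto $\mathcal H_0$ is $(\log G_0-m)1_{\{R\ne0\}}$. Hence $\chi(0)=w/(w+m^2/2)\approx0.865$, and the coefficient of $\log n$ in Corollary~\ref{third} is about $0.433$.
\end{example}

\begin{example}[Basis risk in continuous time]
Let $W$ and $W^\perp$ be independent Brownian motions. A Black--Scholes stock driven by $W$, with Sharpe ratio $\theta$, is traded continuously. The claim is the non-traded index $H=\exp(bn+\beta W_n+\gamma W^\perp_n)$, where $\gamma\ne0$. Let $\xi_k$ be the path of increments over $[k-1,k]$, and put
\[
G_t=\exp\big(a_t(W_1+\theta)-a_t^2/2\big),\qquad a_t=\frac{\theta-t\beta}{1-t}.
\]
Then $Y_t$ is the stochastic exponential of $-\theta W-t\gamma W^\perp$ at time $1$. So Assumption~\ref{A} holds on $(-\infty,1)$, and \eqref{defl} holds for all nonnegative wealth processes. A Gaussian computation gives
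\[
\Lambda(t)=t\Big(\beta\theta-\frac{\beta^2}2-b\Big)+\frac{t(\theta-\beta)^2}{2(1-t)}+\frac{t^2\gamma^2}2,\qquad
\sigma^2(t)=\frac{(\theta-\beta)^2}{(1-t)^2}+\gamma^2,
\]
and therefore
\[
\mu(t)=\frac12\cdot\frac{(\theta-\beta)^2}{(\theta-\beta)^2+(1-t)^3\gamma^2}.
\]
Every value in $[0,1/2)$ occurs. The value $1/2$ occurs for $\gamma=0$ and $\theta\neq\beta$, when the market is still incomplete but the index is replicable.
\end{example}

\begin{remark}[Scope]
Corollary~\ref{third} also holds for any claim that is within constant factors of $H$ outside an event of probability $O(n^{-1/2})$, since such a change of $\alpha$ moves the expansion by $O(1)$. A call on $H$ is an example if $\log h$ has positive mean and finite variance. We have not identified the bounded term. The theorems do not cover dependent periods, nor levels for which $t$ approaches an endpoint of $\cI$. In particular they do not cover a capital that is a fixed fraction of the superhedging price.
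\end{remark}

Up to a constant factor in capital, then, the investor should hold at each date the power utility portfolio whose tilted growth rate $\Lambda'(t)$ equals the rate she still needs. The least favorable martingale measure follows the same rule for the dual family.

\end{document}
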